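\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Pw}{\mathcal{P}_\mathrm{w}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Conservation of trace gives a short proof that quantum probability metrics are complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum probability metric (QPM) turns probability measures into density operators and compares them in trace distance. McCarty showed that such a metric is always complete, that it induces the weak topology, and that one exists on any Polish space. The known proof of completeness rests on a compactness theorem of Holevo and Shirokov, which obtains tightness from an auxiliary Hamiltonian. Here we give a direct proof with no tightness argument. Measures on states have subsequential limits on the compact set of subnormalized states, and a one-line computation of the trace shows that no mass escapes. For existence, an explicit formula replaces the Urysohn space and the Gaussian kernel in infinite dimensions. We also give short proofs of the companion results on dual functions and reflexive spaces.
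\end{abstract}

Why should a Cauchy sequence of probability measures have a limit? On a noncompact space its mass may drift away, and a complete metric has to notice when this happens. McCarty \cite{McCarty2025} showed that the trace distance of quantum mechanics always does.

Write $\Pw(X)$ for the Borel probability measures on $X$ with the weak topology. Let $\mathcal{S}$ be the set of \textit{states}, the positive operators of trace one, on a separable Hilbert space $\mathcal{H}$. It is complete in the trace norm $\|\cdot\|_1$. Suppose that $\phi : x \mapsto \hat\rho_x = |x\rangle\langle x|$ is a homeomorphism from $X$ onto a closed subset of $\mathcal{S}$ consisting of pure states, and put
$$ T(\mu) = \int_X \hat\rho_x \, d\mu(x), \qquad d(\mu,\nu) = \tfrac12 \|T(\mu) - T(\nu)\|_1 . $$
The kernel $\tr(\hat\rho_x\hat\rho_y)$ is \textit{characteristic} if the barycenter map $T:\Pw(X)\to\mathcal{S}$ is injective. In that case $d$ is called a \textit{quantum probability metric}, or QPM. The main result of \cite{McCarty2025}, Theorem 3 there, is that $d$ is a complete metric for $\Pw(X)$. Our aim is a simpler proof under the same hypotheses. (The textbook facts we use are stated in SI Appendix, \ref{conventions}.)

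\subsection*{Completeness through tightness}
The proof in \cite{McCarty2025} quotes two results from \cite{Shirokov2007}. One represents each point in the closed convex hull of $\phi(X)$ as a barycenter. The other says that the measures with barycenter in a given compact set of states form a compact set.

This second result carries the difficulty, and the shortest earlier proof we know is that of Holevo and Shirokov \cite[Lemma 3, Proposition 2]{Holevo2005}. They start from Dell'Antonio's theorem that weak operator convergence and trace-norm convergence agree for states \cite{DellAntonio1967}, and from a criterion for a set of states to be compact. The criterion is used to build an unbounded Hamiltonian whose mean energy is bounded on the given compact set. A further result makes the energy sublevel sets compact, Markov's inequality gives tightness, and Prokhorov's theorem finishes the argument. The later proof in \cite[Propositions 2, 9 and 11]{Protasov2009} follows the same plan after a reduction to $\ell^1$.

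\subsection*{Completeness through the trace}
Of these steps we keep only Dell'Antonio's theorem, which we prove in a few lines. The positive operators with trace \textit{at most} one form a compact set under convergence of matrix entries. The closure $\overline{X}$ of $\phi(X)$ in this set is a compactification of $X$, and its new points are exactly those with trace less than one. If $T(\mu_n)$ converges to a state $\hat\rho$, then any subsequential limit $\nu$ of $\mu_n$ on $\overline{X}$ satisfies
$$ \int_{\overline{X}} \tr\hat\sigma \, d\nu(\hat\sigma) = \tr\hat\rho = 1 . $$
So $\nu$ puts no mass on the new points, and it is the limit we want. Written out in SI Appendix, \ref{completeness-proof}, this gives:

\begin{theorem}\label{completeness}
The metric $d$ of any QPM is complete and induces the weak topology.
\end{theorem}

Both halves of the argument have precedents. Passing to a compactification and back is the device in the textbook proof of Prokhorov's theorem \cite[Theorem II.6.7]{Parthasarathy1967}, where tightness does the job that the trace does here. In the weak quantum de Finetti theorem of Lewin, Nam and Rougerie \cite[Section 2]{Lewin2014}, unit trace likewise forces a limiting measure from the unit ball of $\mathcal{H}$ onto the sphere. Our contribution is to observe that these two ideas suffice for Theorem \ref{completeness}.

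\subsection*{An explicit QPM for a Polish space}
To produce a QPM on a Polish space, \cite[Theorem 4]{McCarty2025} embeds it in the Urysohn space, applies Uspenskij's theorem that this space is homeomorphic to $\ell^2$ \cite{Uspenskij2004}, forms the Fock space over $\ell^2$, and uses the fact that the Gaussian kernel on $\ell^2$ is characteristic \cite{Ziegel2024}. We instead take the coordinates of $|x\rangle$ to be square roots of partitions of unity at finer and finer scales. This is a classical way to embed a metric space in a Hilbert space, in the manner of Dowker \cite{Dowker1947}. One inequality then shows that the embedding is both closed and characteristic (SI Appendix, \ref{universality-proof}):

\begin{theorem}\label{universality}
If $X$ is Polish, some map $\phi : X \to \mathcal{S}$ defines a QPM.
\end{theorem}

\subsection*{Dual functions and reflexive spaces}
Two companion results, Theorems 5 and 1 of \cite{McCarty2025}, also have short proofs. Neither is needed above.

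A \textit{dual function} is a function $\langle x|\hat F|x\rangle$ with $\hat F$ bounded and self-adjoint. For the Fock QPM, built from coherent states, \cite{McCarty2025} obtains such operators by analytic continuation and the Schur test. We use Toeplitz operators, which are bounded by construction, and divide by a Gaussian in Fourier space. This is the usual Wiener division argument, familiar in this setting from Werner's quantum harmonic analysis \cite{Werner1984}. It yields (SI Appendix, \ref{approx-proof}):

\begin{theorem}\label{approx}
Each bounded, uniformly continuous real function on $\mathbb{C}^n$ or on $\mathbb{R}^n\subset\mathbb{C}^n$ is a uniform limit of dual functions of the Fock QPM.
\end{theorem}

The obstruction for reflexive spaces is proved in \cite{McCarty2025} with finitely additive invariant measures and an extension to the double dual. \v{S}mulian's classical nested-set property of reflexive spaces is enough (SI Appendix, \ref{reflexive-proof}):

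\begin{theorem}\label{reflexive}
Let $X$ be metrizable and noncompact, and let $T$ be an affine topological embedding of $\Pw(X)$ in a reflexive Banach space. Then the image of $T$ is not closed, so the metric $\|T(\mu)-T(\nu)\|$ is not complete.
\end{theorem}

\subsection*{Future work}
The proof of Theorem \ref{completeness} gives no rate of convergence. For the QPM of Theorem \ref{universality}, eq.~\ref{lipschitz} below bounds the bounded-Lipschitz distance explicitly in terms of $d$. It would be useful to know the sharp bounds of this kind for the kernels used in practice.

\clearpage

\section*{SI Appendix}

\subsection{Proofs}

\subsubsection{Theorem \ref{completeness}}\label{completeness-proof}
\emph{The metric $d$ of any QPM is complete and induces the weak topology.}

Fix an orthonormal basis $|1\rangle,|2\rangle,\ldots$ and write $\sigma_{ij}=\langle i|\hat\sigma|j\rangle$. Let $\mathcal{K}\supset\mathcal{S}$ be the set of positive operators of trace at most one, with the topology of entrywise convergence. A matrix represents an element of $\mathcal{K}$ exactly when each finite upper-left corner is positive semidefinite with trace at most one. (Such corners have norm at most one, so the matrix does define a bounded operator.) These are closed conditions in a countable product of closed unit discs, so $\mathcal{K}$ is compact and metrizable.

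The only lemma we need is Dell'Antonio's \cite{DellAntonio1967}. We prove it with the standard ``gentle measurement'' estimate (compare \cite{Winter1999}).

\begin{lemma}\label{entries}
On $\mathcal{S}$, the entrywise and trace-norm topologies coincide.
\end{lemma}

\begin{proof}
Each entry is continuous in the trace norm. Conversely, let $\hat P$ project onto the first $N$ basis vectors, let $\hat Q=\hat I-\hat P$, and put $e_N(\hat\sigma)=(1-\sum_{i\le N}\sigma_{ii})^{1/2}$. For a state $\hat\sigma$ we have $\hat\sigma-\hat P\hat\sigma\hat P=\hat Q\hat\sigma+\hat P\hat\sigma\hat Q$. By Cauchy--Schwarz, each term on the right has trace norm at most $\|\hat Q\hat\sigma^{1/2}\|_2\,\|\hat\sigma^{1/2}\|_2=e_N(\hat\sigma)$. Any two states therefore satisfy
$$ \|\hat\sigma-\hat\rho\|_1\le\|\hat P(\hat\sigma-\hat\rho)\hat P\|_1+2e_N(\hat\sigma)+2e_N(\hat\rho). $$
The right side involves only finitely many entries. As $\hat\sigma\to\hat\rho$ entrywise it tends to $4e_N(\hat\rho)$, and $e_N(\hat\rho)\to0$ as $N\to\infty$.
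\end{proof}

\begin{proof}[Proof of Theorem \ref{completeness}]
Identify $X$ with $\phi(X)$. By Lemma \ref{entries}, $X$ is a topological subspace of $\mathcal{K}$ that is relatively closed in $\mathcal{S}$. Its closure $\overline{X}$ in $\mathcal{K}$ is thus a compact metrizable space with
\begin{equation}\label{boundary}
X=\{\hat\sigma\in\overline{X}:\tr\hat\sigma=1\}.
\end{equation}
In particular $X$ is Borel in $\overline{X}$, and we may regard measures on $X$ as measures on $\overline{X}$.

Each entry $T(\mu)_{ij}=\int\sigma_{ij}\,d\mu$ is continuous on $\Pw(X)$, by the definition of the weak topology. By Lemma \ref{entries}, $T$ is continuous in the trace norm.

Now let $(\mu_n)$ be Cauchy for $d$, so that $T(\mu_n)$ converges to a state $\hat\rho$. Since $\overline{X}$ is compact, a subsequence $(\mu_{n_k})$ converges weakly on $\overline{X}$ to a probability measure $\nu$. The functions $\sigma_{ii}$ are continuous and nonnegative on $\overline{X}$, so monotone convergence gives
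\begin{equation}\label{conservation}
\int_{\overline{X}}\tr\hat\sigma\,d\nu=\sum_i\int_{\overline{X}}\sigma_{ii}\,d\nu=\sum_i\lim_k T(\mu_{n_k})_{ii}=\sum_i\rho_{ii}=1 .
\end{equation}
The trace is at most one on $\overline{X}$, so it equals one $\nu$-almost everywhere. By eq.~\ref{boundary}, $\nu(X)=1$.

Every open subset of $X$ has the form $U\cap X$ with $U$ open in $\overline{X}$, and the portmanteau theorem on $\overline{X}$ gives
$$ \liminf_k\mu_{n_k}(U\cap X)=\liminf_k\mu_{n_k}(U)\ge\nu(U)=\nu(U\cap X). $$
By the same theorem on $X$, we have $\mu_{n_k}\to\nu$ in $\Pw(X)$. Continuity of $T$ gives $T(\nu)=\hat\rho$. Hence $d(\mu_n,\nu)\to0$, and $d$ is complete.

Finally, suppose that $d(\mu_n,\mu)\to0$. By what we have just shown, every subsequence of $(\mu_n)$ has a further subsequence converging weakly to some $\nu$ with $T(\nu)=T(\mu)$. Injectivity gives $\nu=\mu$, so $\mu_n\to\mu$ weakly. Thus $T^{-1}$ is continuous on the image of $T$, and $d$ induces the weak topology.
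\end{proof}

The two results that \cite{McCarty2025} quotes are by-products. We never used purity, and we used injectivity only to identify limits. So for any closed $X\subseteq\mathcal{S}$, a sequence of measures with convergent barycenters has a weakly convergent subsequence, which for $X=\mathcal{S}$ is the Holevo--Shirokov theorem. It follows that the image of $T$ is closed, and hence equals the closed convex hull of $X$.

Eq.~\ref{conservation} also shows why the trace norm matters. A sequence of states that is Cauchy only in the Hilbert--Schmidt norm, as for the Maximum Mean Discrepancy, can have a limit with $\tr\hat\rho<1$. Then $\nu$ must charge $\overline{X}\setminus X$.

\subsubsection{Theorem \ref{universality}}\label{universality-proof}
\emph{If $X$ is Polish, some map $\phi : X \to \mathcal{S}$ defines a QPM.}

\begin{proof}
Choose a complete compatible metric $r\le1$ and a dense sequence $(a_j)$ in $X$. For $m,j\ge1$ put
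$$ g_{mj}(x)=2^{-j}\max\{0,\,1/m-r(x,a_j)\},\qquad p_{mj}=\frac{g_{mj}}{\sum_i g_{mi}} . $$
The denominator is continuous by uniform convergence and positive by density. So the $p_{mj}$ are continuous, $\sum_jp_{mj}=1$, and $p_{mj}(x)=0$ unless $r(x,a_j)<1/m$. In a Hilbert space with orthonormal basis $|m,j\rangle$, define the unit vectors
$$ |x\rangle=\sum_{m,j\ge1}\sqrt{2^{-m}p_{mj}(x)}\;|m,j\rangle . $$
The map $\phi(x)=|x\rangle\langle x|$ has continuous entries, so it is continuous by Lemma \ref{entries}.

Let $f:X\to[-1,1]$ be 1-Lipschitz, and fix $m$. The diagonal operator $\hat F=2^m\sum_jf(a_j)|m,j\rangle\langle m,j|$ has norm at most $2^m$, and $\langle x|\hat F|x\rangle=\sum_jf(a_j)p_{mj}(x)$ lies within $1/m$ of $f(x)$. Since $\int\langle x|\hat F|x\rangle\,d\mu=\tr(\hat F\,T(\mu))$, we obtain
\begin{equation}\label{lipschitz}
\left|\int f\,d\mu-\int f\,d\nu\right|\le\frac2m+2^m\|T(\mu)-T(\nu)\|_1\qquad\text{for all }m\ge1 .
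\end{equation}

If $T(\mu)=T(\nu)$, letting $m\to\infty$ and rescaling $f$ shows that $\mu$ and $\nu$ agree on all bounded Lipschitz functions. The indicator of a closed set is a decreasing limit of such functions, so $\mu=\nu$. The kernel is therefore characteristic.

Taking $\mu=\delta_x$, $\nu=\delta_y$ and $f=r(\,\cdot\,,y)$ in eq.~\ref{lipschitz} gives $r(x,y)\le2/m+2^m\|\hat\rho_x-\hat\rho_y\|_1$ for all $m$. So $\phi$ is injective with a uniformly continuous inverse. If $\hat\rho_{x_n}$ converges in $\mathcal{S}$, then $(x_n)$ is Cauchy and has a limit $x$, and $\hat\rho_{x_n}\to\hat\rho_x$. Hence $\phi$ is a closed embedding.
\end{proof}

\subsubsection{Theorem \ref{approx}}\label{approx-proof}
\emph{Each bounded, uniformly continuous real function on $\mathbb{C}^n$ or on $\mathbb{R}^n\subset\mathbb{C}^n$ is a uniform limit of dual functions of the Fock QPM.}

In an orthonormal basis indexed by multi-indices $\alpha\in\mathbb{N}_0^n$, the coherent state at $z\in\mathbb{C}^n$ is $|z\rangle=e^{-|z|^2/2}\sum_\alpha(\alpha!)^{-1/2}z^\alpha|\alpha\rangle$. We use two standard identities:
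\begin{equation}\label{coherent}
|\langle w|z\rangle|^2=e^{-|w-z|^2},\qquad\pi^{-n}\int|\langle w|\psi\rangle|^2\,d^{2n}w=\|\psi\|^2 .
\end{equation}
The first, which is the content of Theorem 2 of \cite{McCarty2025}, follows by summing the exponential series. The second holds because the functions $\pi^{-n/2}\langle w|\alpha\rangle$ are orthonormal in $L^2(\mathbb{C}^n)$, as one checks in polar coordinates.

\begin{proof}
Let $G(z)=\pi^{-n}e^{-|z|^2}$, and let $g$ be bounded, measurable and real. By eq.~\ref{coherent}, the quadratic form
$$ \langle\psi|\hat F|\psi\rangle=\pi^{-n}\int g(w)\,|\langle w|\psi\rangle|^2\,d^{2n}w $$
defines a self-adjoint operator with $\|\hat F\|\le\|g\|_\infty$ and $\langle z|\hat F|z\rangle=(G*g)(z)$. So $G*g$ is a dual function.

Choose a smooth, real, even, compactly supported function $\chi$ on $\mathbb{R}^{2n}$ with $\chi(0)=1$. For $t>0$, let $\eta_t$ and $h_t$ be the real Schwartz functions with Fourier transforms $\chi(t\xi)$ and $e^{|\xi|^2/4}\chi(t\xi)$. The transform of $G$ is $e^{-|\xi|^2/4}$, so $\eta_t=G*h_t$.

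If $f$ is bounded and uniformly continuous on $\mathbb{C}^n$, then $h_t*f$ is bounded, so $\eta_t*f=G*(h_t*f)$ is a dual function. Since $\int\eta_1=1$, dominated convergence gives
$$ \|\eta_t*f-f\|_\infty\le\int|\eta_1(u)|\;\|f(\,\cdot\,-tu)-f\|_\infty\,d^{2n}u\;\longrightarrow\;0\qquad(t\to0). $$
For $f$ defined on $\mathbb{R}^n$, apply this to $z\mapsto f(\operatorname{Re}z)$ and restrict.
\end{proof}

This also confirms that the coherent states define a QPM. The approximation makes $T$ injective. The map $\phi$ is continuous by Lemma \ref{entries}, and the bound $\|\hat\rho_z-\hat\rho_w\|_1\ge\tr(\hat\rho_z(\hat\rho_z-\hat\rho_w))=1-e^{-|z-w|^2}$ makes its inverse uniformly continuous. It is then a closed embedding, as in \ref{universality-proof}.

\subsubsection{Theorem \ref{reflexive}}\label{reflexive-proof}
\emph{Let $X$ be metrizable and noncompact, and let $T$ be an affine topological embedding of $\Pw(X)$ in a reflexive Banach space. Then the image of $T$ is not closed, so the metric $\|T(\mu)-T(\nu)\|$ is not complete.}

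As noted in \cite{McCarty2025}, metrizability is automatic whenever $x\mapsto\delta_x$ embeds $X$ in $\Pw(X)$. The boundedness argument in the first paragraph below also comes from that paper.

\begin{proof}
Choose a sequence $(x_n)$ with no convergent subsequence. The sets $A_N=\{x_n:n\ge N\}$ are closed and have empty intersection. The vectors $v_n=T(\delta_{x_n})$ are bounded. Otherwise $\epsilon_n=1/\|v_n-v_1\|\to0$ along a subsequence, and the measures $(1-\epsilon_n)\delta_{x_1}+\epsilon_n\delta_{x_n}$ converge to $\delta_{x_1}$ while their images stay at distance one from $v_1$.

By reflexivity, the closed convex hulls of the sets $\{v_n:n\ge N\}$ are weakly compact. They are nested, so they share a point $v$, which lies in the norm closure of the image of $T$. Suppose that $v=T(\mu)$. Since $T$ is affine and $T^{-1}$ is continuous, for each $N$ the measure $\mu$ is a weak limit of probability measures carried by $A_N$. The portmanteau theorem gives $\mu(A_N)=1$ for all $N$, which is impossible because $\bigcap_NA_N=\emptyset$. So $v$ is not in the image.
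\end{proof}

\subsection{Conventions and standard facts}\label{conventions}

We keep the Dirac notation of \cite{McCarty2025}, with hats on operators. As in the proofs there, $\mathcal{H}$ is separable and barycenters are Bochner integrals. The operator, Hilbert--Schmidt and trace norms are written $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. They are invariant under adjoints and satisfy
$$ \|\hat A\hat B\|_1\le\|\hat A\|_2\|\hat B\|_2,\qquad|\tr(\hat A\hat B)|\le\|\hat A\hat B\|_1\le\|\hat A\|\,\|\hat B\|_1 . $$
The Fourier transform of $f$ is $\int e^{-i\xi\cdot u}f(u)\,du$.

Theorem \ref{completeness} uses two facts about weak convergence.
\begin{enumerate}
\item On a \emph{compact} metric space, every sequence of Borel probability measures has a subsequence converging weakly to a probability measure \cite[Theorem II.6.4]{Parthasarathy1967}. This is the Riesz representation theorem together with a diagonal argument.
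\item (Portmanteau theorem.) On any metric space, $\mu_n\to\mu$ weakly if and only if $\liminf_n\mu_n(U)\ge\mu(U)$ for every open set $U$ \cite[Theorem II.6.1]{Parthasarathy1967}.
\end{enumerate}
Theorem \ref{reflexive} also uses the weak compactness of bounded, closed, convex subsets of a reflexive Banach space.

\end{document}
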